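# Karush-Kuhn-Tucker conditions with d + 1 scenarios for robust optimization problems under a uniform ascent condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study robust optimization problems on a Banach space. The objective is interval-valued and locally Lipschitz, and the constraints are strictly differentiable in the decision, uniformly in the uncertain parameter. Concavity in that parameter is replaced by a uniform ascent condition: a move of length at most $\rho$ recovers a fixed fraction $\theta(\rho)$ of the gap to the worst case. This condition holds for preconcave uncertainty and for strict saddle landscapes with a linear error bound. Suppose that the worst-case set and the derivatives are definable, the set having dimension at most $d$, or that they are given by smooth data on a $d$-manifold and $\theta$ is a power. We prove that the multipliers can be supported on $d+1$ scenarios per constraint, whatever the dimension of the decision space. In the definable case, the subdifferential of the worst-case function has dimension at most $d(d+3)/2$. Both bounds are attained.

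**Keywords:** Karush-Kuhn-Tucker optimality, robust optimization, interval-valued function, strict saddle property, Carathéodory number

**MSC 2020:** 90C17, 90C34, 90C46, 49J52

## 1 Introduction

A robust constraint consists of infinitely many inequalities, one for each scenario. A basic question about its Karush-Kuhn-Tucker (KKT) conditions is how many scenarios they must involve. There are two classical answers. For smooth problems in $n$ variables, $n+1$ scenarios suffice [1–3]. If the constraints are concave in the uncertain parameter, one scenario per constraint suffices [4,5]. Zhao and Bin [6] extended the second answer to preconcave uncertainty and interval-valued objectives on reflexive Banach spaces.

The first answer is empty in infinite dimensions. The second excludes many problems whose worst case can be found by local search, such as quadratic uncertainty on a sphere. This article gives a sharp bound, independent of the decision space, for a class of such problems. We consider the interval-valued robust optimization problem

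$$
(\mathrm{IVROP})\qquad \min\ f(x)=[f^L(x),f^U(x)]\quad\text{s.t.}\quad g_i(x,v)\le 0\ \ \forall v\in V_i,\quad i=1,\dots,m, \tag{1.1}
$$

where $x$ lies in a real Banach space $E$, the functions $f^L,f^U$ are locally Lipschitz, and each $V_i$ is a nonempty compact subset of a Euclidean space.

Preconcavity lets a scenario close a fraction $c\rho$ of its gap to the worst case by moving a distance at most $\rho$. We ask only for some positive fraction $\theta(\rho)$, uniform in $x$. We also assume that the constraints are strictly differentiable in $x$, uniformly in $v$, and that they depend on $v$ either definably (for instance semialgebraically) or smoothly, with $\theta$ a power in the smooth case. Theorem 3.1 then gives KKT conditions with $d_i+1$ scenarios for the $i$th constraint. Here $d_i$ bounds the dimension of the worst-case set, or, in the smooth case, of a manifold containing it.

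Three particular cases show the range of the result.

**Case 1.** If $\theta(\rho)/\rho^2$ is unbounded as $\rho\to0$ and the derivative in $x$ is Lipschitz in $v$, one scenario suffices. Within our class of constraints, this includes the preconcave case of [6].

**Case 2.** Let $g_i$ be smooth and let $V_i$ be a compact manifold without boundary. Suppose that the gap to the worst case is at most a constant times the sum of the gradient norm and the positive part of the largest Hessian eigenvalue in $v$. This is a linear form of the strict saddle property of [7]. Then $\dim V_i+1$ scenarios suffice, and this number can be necessary.

**Case 3.** If the problem is also convex in $x$ and satisfies a constraint qualification, the solution remains a solution when all other scenarios are deleted (Corollary 3.6).

The closest earlier work known to us is geometric. Kuiper [8] proved that a smooth tight immersion of a closed $d$-manifold spans at most $d(d+3)/2$ dimensions. Banchoff [9] showed that this fails for polyhedra. We borrow Kuiper's use of jets and of top-sets, and we use the edges of a simplex as Banchoff did.

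The reductions of the Carathéodory number in [10], and the rank bounds of [11,12] for quadratic data, depend on the ambient dimension. Ito and Lourenço [13] bounded the Carathéodory number by the length of a chain of faces. Our main step is to bound that length by $d$. In the smooth case we use ideals of Taylor series, a standard tool in the study of differentiable functions [14].

Theorem 3.1 does not contain the theorem of [6], where the constraints may be nonsmooth in $x$. Section 4 shows that no bound in terms of $d$ survives at that level of generality.

## 2 Preliminaries

We write $E^*$ for the dual of $E$, $|\cdot|$ for the Euclidean norm and $\operatorname{co}$ for the convex hull. Clarke's generalized directional derivative and generalized gradient are denoted by $\phi^\circ$ and $\partial\phi$. The set $\partial\phi(x)$ is the weak\* compact convex set whose support function is $\phi^\circ(x;\cdot)$.

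**Theorem 2.1** ([15, Propositions 2.3.2 and 2.3.12]). *Let $\psi_1,\dots,\psi_k$ be Lipschitz near $x^*$. If $x^*$ is a local minimizer of $\max_j\psi_j$, then $0$ lies in the convex hull of the sets $\partial\psi_j(x^*)$ over the indices $j$ that attain the maximum at $x^*$.*

Let $P\subset\mathbb R^n$ be compact and convex. All faces below are nonempty, and $P$ itself counts as a face. We use three facts from [16, Sections 11 and 18].

- **(F1)** If $P=\operatorname{co}A$ and $G$ is a face, then $G=\operatorname{co}(A\cap G)$.
- **(F2)** If $G\subsetneq G'$ are faces, some linear function is nonconstant on $G'$ and attains its maximum over $G'$ at every point of $G$.
- **(F3)** Each $p\in P$ lies in the relative interior of a unique face, namely
$$G(p)=\{y\in P: p+s(p-y)\in P\text{ for some }s>0\}.$$
If $y\in G(p)$ and $y\ne p$, the ray from $y$ through $p$ leaves $G(p)$ at a point $z$ with $p\in[y,z]$ and $G(z)\subsetneq G(p)$.

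*Definable* means definable in a fixed o-minimal expansion of the real field. Semialgebraic sets are an example, as are restrictions of real-analytic functions to compact semialgebraic sets.

**Theorem 2.2** ([17, Chapter 4, Section 1]). *The dimension of definable sets has the following properties.*

(i) *If $S\neq\emptyset$, then $\dim(\overline S\setminus S)<\dim S$.*

(ii) *Definable maps do not raise dimension. The dimension of a product is the sum of the dimensions, and that of a finite union is their maximum.*

(iii) *In a definable family, the parameters whose fibres have dimension $k$ form a definable set. If $D$ is a nonempty definable set of such parameters, the part of the family over $D$ has dimension $\dim D+k$.*

**Theorem 2.3** (see [18]). *The ring $R=\mathbb R[[t_1,\dots,t_d]]$ is Noetherian of Krull dimension $d$. If $I\subset J$ are proper ideals and $J$ contains an element that is not a zero divisor modulo $I$, then $\dim R/J\le\dim R/I-1$.*

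The second assertion holds because minimal primes over $I$ consist of zero divisors modulo $I$. Hence each prime containing $J$ strictly contains one of them.

**Definition 2.4.** A feasible point $x^*$ of (1.1) is a *nondominated solution* if no feasible $x$ satisfies both $f^L(x)<f^L(x^*)$ and $f^U(x)<f^U(x^*)$.

**Definition 2.5.** Let $Y\subset\mathbb R^q$ be nonempty and compact, and let $\theta:(0,1]\to(0,1]$. An upper semicontinuous function $h:Y\to\mathbb R$ is *$\theta$-ascending* on $Y$ if, for all $v\in Y$ and $\rho\in(0,1]$,

$$
\max\{h(w):w\in Y,\ |w-v|\le\rho\}\ \ge\ h(v)+\theta(\rho)\Big(\max_Yh-h(v)\Big). \tag{2.1}
$$

**Example 2.1.** Let $Y$ be invex and $h$ preconcave with kernel $\eta$, as in [6]. This means that $v+\lambda\eta(w,v)\in Y$ and

$$h(v+\lambda\eta(w,v))\ge\lambda h(w)+(1-\lambda)h(v)\qquad(v,w\in Y,\ \lambda\in[0,1]).$$

Taking $\lambda=1$ shows that $|\eta|\le\operatorname{diam}Y$. Taking $w$ to be a maximizer gives (2.1) with $\theta(\rho)=\rho/\max\{1,\operatorname{diam}Y\}$.

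**Example 2.2.** Let $Y$ be a compact smooth submanifold without boundary. Suppose that $h\in C^2(Y)$ satisfies

$$
\max_Yh-h(v)\le C\big(|\operatorname{grad}h(v)|+\lambda^+(\operatorname{Hess}h(v))\big)\qquad(v\in Y), \tag{2.2}
$$

where $C>0$ and $\lambda^+$ is the positive part of the largest eigenvalue. Then $h$ is $\theta$-ascending with $\theta(\rho)=c\rho^2$, where $c$ depends only on $C$ and $Y$.

To see this, put $\psi(w)=|w-v|^2$. Choose $B>0$, independent of $v$, with $|\operatorname{grad}\psi|+\|\operatorname{Hess}\psi\|\le B$ on $Y$. Let $\gamma=\max h-h(v)$ and $a=\gamma/(2CB)$. Let $w$ maximize $h-a\psi$ over the points of $Y$ within distance $\rho$ of $v$.

If $|w-v|=\rho$, then $h(w)\ge h(v)+a\rho^2$. Otherwise $w$ is a local maximizer of $h-a\psi$ on $Y$. Then (2.2) gives $\max h-h(w)\le CaB=\gamma/2$. Thus $c=\min\{1/2,1/(2CB)\}$ works.

**Example 2.3.** Let $h(v)=v^\top Av$ on a unit sphere of positive dimension, with $A$ symmetric. Fix $v$ and put $B=A-h(v)I$. Then $\operatorname{grad}h(v)=2Bv$, and the Hessian is $2B$ restricted to $v^\perp$. Write a maximizer as $av+bz$, where $z\perp v$, $|z|=1$ and $a^2+b^2=1$. We obtain

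$$\max h-h(v)=2ab\,z^\top Bv+b^2z^\top Bz.$$

So (2.2) holds with $C=1/2$ for every $A$.

## 3 KKT robust optimality conditions with d + 1 scenarios

Fix $x^*\in E$. For a single constraint $g:E\times V\to\mathbb R$, with $V\subset\mathbb R^q$ nonempty and compact, put

$$\phi(x)=\max_{v\in V}g(x,v),\qquad X=\{v\in V:g(x^*,v)=\phi(x^*)\}.$$

**Assumptions:**

**(A1)** $g(x,\cdot)$ is upper semicontinuous for every $x$.

**(A2)** There is a weak\* continuous map $F:V\to E^*$ such that
$$\sup_{v\in V}|g(x,v)-g(y,v)-\langle F(v),x-y\rangle|=o(\|x-y\|)\quad\text{as }x,y\to x^*.$$
We write $\ell_u(v)=\langle F(v),u\rangle$ for $u\in E$.

**(A3)** There is $\theta:(0,1]\to(0,1]$ with the following property. For each $\rho\in(0,1]$, inequality (2.1) holds with $h=g(x,\cdot)$ and $Y=V$, for all $v\in X$ and all $x$ sufficiently near $x^*$.

**(A4)** For some integer $d\ge0$, one of the following holds.

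- **(D)** The set $X$ and every function $\ell_u|_X$ are definable, and $\dim X\le d$.
- **(S)** Each point of $X$ has a neighborhood in $X$ contained in a $d$-dimensional $C^\infty$ submanifold of $\mathbb R^q$. Every $\ell_u|_X$ extends to a $C^\infty$ function on $\mathbb R^q$. Moreover, $\theta(\rho)=c\rho^\kappa$ for some $c\in(0,1]$ and $\kappa\ge1$.

Assumption (A2) holds, with $F=D_xg(x^*,\cdot)$, whenever $D_xg$ is norm continuous on $E\times V$. Assumption (A3) holds whenever the functions $g(x,\cdot)$, for $x$ near $x^*$, are $\theta$-ascending with a common $\theta$.

For the $i$th constraint of (1.1) we write $\phi_i,X_i,F_i,d_i$, and we put $I=\{i:\phi_i(x^*)=0\}$. The extended Mangasarian-Fromovitz constraint qualification (EMFCQ) requires some $u\in E$ with $\langle F_i(v),u\rangle<0$ for all $i\in I$ and $v\in X_i$.

**Theorem 3.1.** *Let $x^*$ be a nondominated solution of (1.1). Suppose that every $g_i$ satisfies (A1) and (A2), and that $g_i$ satisfies (A3) and (A4) for $i\in I$. Then there are scenarios $v_{ij}\in X_i$ and nonnegative numbers $\lambda^L,\lambda^U,\lambda_{ij}$ $(i\in I,\ 0\le j\le d_i)$, not all zero, such that*

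$$
0\in\lambda^L\partial f^L(x^*)+\lambda^U\partial f^U(x^*)+\sum_{i\in I}\sum_{j=0}^{d_i}\lambda_{ij}F_i(v_{ij}),\qquad g_i(x^*,v_{ij})=0. \tag{3.1}
$$

*Under the EMFCQ one can take $\lambda^L+\lambda^U=1$.*

This follows from a structure theorem for the worst-case function.

**Theorem 3.2.** *Under (A1)–(A4), the set $\partial\phi(x^*)$ is finite-dimensional and equals $\operatorname{co}F(X)$. Moreover:*

(i) *every chain of faces of $\partial\phi(x^*)$ has at most $d+1$ members;*

(ii) *every element of $\partial\phi(x^*)$ is a convex combination of at most $d+1$ elements of $F(X)$;*

(iii) *$\dim\partial\phi(x^*)\le d(d+3)/2$ under (D), and also under (S) when $\kappa<3$;*

(iv) *if every $\ell_u$ is Lipschitz on $X$ and $\limsup_{\rho\to0}\theta(\rho)/\rho^2=\infty$, then $\partial\phi(x^*)=F(X)$.*

We need three lemmas. The first shows that ascent passes to sets of maximizers with no loss in $\theta$.

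**Lemma 3.3.** *Let $Y\subset\mathbb R^q$ be nonempty and compact, let $h$ be upper semicontinuous and $\ell$ continuous on $Y$, and let $Z=\operatorname{argmax}_Yh$. Let $h_t$ be upper semicontinuous, with $h_t=h+t\ell+o(t)$ uniformly as $t\downarrow0$. Suppose that, for each $v\in Z$ and $\rho\in(0,1]$, the function $h_t$ satisfies (2.1) for all small $t$. Then $\ell$ is $\theta$-ascending on $Z$.*

**Proof.** We may assume that $\max_Yh=0$. Fix $v\in Z$ and $\rho\in(0,1]$, and put

$$b=\ell(v)+\theta(\rho)\Big(\max_Z\ell-\ell(v)\Big).$$

We have $\max_Yh_t\ge t\max_Z\ell+o(t)$ and $h_t(v)=t\ell(v)+o(t)$. Hence (2.1) gives $w_t\in Y$ with $|w_t-v|\le\rho$ and

$$h(w_t)+t\ell(w_t)\ge tb+o(t).$$

Since $h\le0$ and $\ell$ is bounded, it follows that $h(w_t)\to0$ and $\liminf\ell(w_t)\ge b$. Any cluster point $w$ of $w_t$ therefore lies in $Z$ and satisfies $|w-v|\le\rho$ and $\ell(w)\ge b$. □

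The next two lemmas share the following setting:

**(H)** The set $X\subset\mathbb R^q$ is nonempty and compact, and $\Phi:X\to\mathbb R^n$ is continuous. Every function $\langle a,\Phi\rangle$, $a\in\mathbb R^n$, is $\theta$-ascending on $X$. Either (D) or (S) holds, with the components of $\Phi$ in place of the functions $\ell_u$.

We put $P=\operatorname{co}\Phi(X)$ and $X_G=\Phi^{-1}(G)$ for each face $G$ of $P$. By (F1), $X_G$ is nonempty and $G=\operatorname{co}\Phi(X_G)$.

**Lemma 3.4.** *Under (H), every chain of faces of $P$ has at most $d+1$ members. Under (D), moreover, $G\subsetneq G'$ implies $\dim X_G<\dim X_{G'}$.*

**Proof.** *Step 1: ascent holds over every face.* Suppose that all functions $\langle b,\Phi\rangle$ are $\theta$-ascending on $X_{G'}$, and let $G\subsetneq G'$. Choose $\langle a,\cdot\rangle$ by (F2). Its maximizers on $G'$ form a face $G''$ with $G\subset G''$ and $\dim G''<\dim G'$.

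Apply Lemma 3.3 on $X_{G'}$ with $h_t=\langle a+tb,\Phi\rangle$. It shows that every $\langle b,\Phi\rangle$ is $\theta$-ascending on $X_{G''}$. Starting from $G'=P$, we reach any given face in finitely many steps.

*Step 2: a function for each link of a chain.* Let $G_0\subsetneq\dots\subsetneq G_k$ be faces, and write $Y_j=X_{G_j}$. For $j\ge1$, (F2) gives an affine function $h_j$ of $\Phi$ such that

$$h_j=0\ \text{ on }Y_{j-1},\qquad h_j\ge0\ \text{ on }Y_j,\qquad \max_{Y_j}h_j=1.$$

By Step 1,

$$
\text{for all }v\in Y_j,\ \rho\in(0,1]\text{ there is }w\in Y_j\text{ with }|w-v|\le\rho,\ h_j(w)\ge\theta(\rho). \tag{3.2}
$$

*Step 3: the definable case.* The sets $Y_j$ are definable, since $G_j$ is the intersection of $P$ with an affine subspace. Let $S=Y_j\setminus Y_{j-1}$. By (3.2), $Y_{j-1}\subset\overline S\setminus S$. Theorem 2.2(i) gives $\dim Y_{j-1}<\dim Y_j$. This proves the second assertion, and also $k\le d$.

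*Step 4: the smooth case.* Fix $v_0\in Y_0$ and a $d$-dimensional smooth manifold $M$ containing a neighborhood of $v_0$ in $X$. Choose smooth extensions of the $h_j$. In a chart of $M$, Taylor expansion at $v_0$ defines a ring homomorphism $\psi\mapsto\widehat\psi$ from smooth germs to $R=\mathbb R[[t_1,\dots,t_d]]$. It is onto by Borel's lemma.

Call a germ $\psi$ *flat on $Y_j$* if, for every $N$,

$$|\psi(v)|=O(|v-v_0|^N)\quad\text{for }v\in Y_j\text{ near }v_0.$$

This property depends only on $\widehat\psi$. The series of such germs form an ideal $I_j$, which is proper because $v_0\in Y_j$. Clearly $I_j\subset I_{j-1}$ and $\widehat h_j\in I_{j-1}$.

We claim that $\widehat h_j$ is not a zero divisor modulo $I_j$. Suppose that $h_j\psi$ is flat on $Y_j$, and fix $N\ge1$. Let $v\in Y_j$, with $r=|v-v_0|$ positive and small. Apply (3.2) with $\rho=r^N$. We get $w\in Y_j$ with

$$|w-v|\le r^N,\qquad |w-v_0|\le2r,\qquad h_j(w)\ge c\,r^{N\kappa}.$$

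Flatness gives $|h_j(w)\psi(w)|=O(r^{N\kappa+N})$, so $|\psi(w)|=O(r^N)$. Since $\psi$ is Lipschitz near $v_0$, also $|\psi(v)|=O(r^N)$.

The point $v_0$ is not isolated in $Y_j$, by (3.2) and $h_j(v_0)=0$. Hence $\psi(v_0)=0$ by continuity. Thus $\psi$ is flat on $Y_j$, and the claim follows.

Theorem 2.3 now gives

$$0\le\dim R/I_0<\dim R/I_1<\dots<\dim R/I_k\le d.$$

Therefore $k\le d$. □

**Lemma 3.5.** *Assume (H). Under (D), $\dim P\le d(d+3)/2$. Under (S), $\dim P\le\binom{d+k}{k}-1$, where $k=\lfloor\kappa\rfloor$.*

**Proof.** Assume (D). The set $P$ is definable by Carathéodory's theorem. By the formula in (F3), the sets $X_{G(p)}$ form a definable family. Put

$$D_k=\{p\in P\setminus\Phi(X):\dim X_{G(p)}=k\},\qquad P_k=\Phi(X)\cup D_0\cup\dots\cup D_k.$$

These sets are definable, and $P_d=P$.

Let $p\in D_k$ and $v\in X_{G(p)}$. By (F3) and Lemma 3.4,

$$p=s\Phi(v)+(1-s)z,\qquad s\in[0,1],\quad \dim X_{G(z)}<k.$$

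In particular $D_0=\emptyset$, so $\dim P_0\le d$. For $k\ge1$ we have $z\in P_{k-1}$. Hence the set

$$\{(p,v):p\in D_k,\ v\in X_{G(p)}\}$$

lies in the image of $X\times P_{k-1}\times[0,1]$ under the definable map $(v,z,s)\mapsto(s\Phi(v)+(1-s)z,\,v)$. If $D_k\neq\emptyset$, Theorem 2.2 gives

$$\dim D_k+k\le d+\dim P_{k-1}+1.$$

Thus $\dim P_k\le\dim P_{k-1}+d+1-k$ for $1\le k\le d$. Summing, we get

$$\dim P\le d+\frac{d(d+1)}2=\frac{d(d+3)}2.$$

Now assume (S). Fix $v_0\in X$, a manifold $M$ as in (S), and a smooth extension of $\Phi$. Map $a\in\mathbb R^n$ to the derivatives of orders $1,\dots,k$ of $h=\langle a,\Phi\rangle|_M$ at $v_0$, taken in a chart. This map is linear and has rank at most $\binom{d+k}{k}-1$.

For $a$ in its kernel, (2.1) gives

$$c\rho^\kappa\Big(\max_Xh-h(v_0)\Big)=O(\rho^{k+1}).$$

Since $k+1>\kappa$, the point $v_0$ maximizes $h$ on $X$. The same holds for $-a$, so $\langle a,\cdot\rangle$ is constant on $P$. Hence $\dim P$ is at most the rank. □

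**Proof of Theorem 3.2.** The map $F$ is bounded by the uniform boundedness principle. By (A2), $\phi$ is therefore Lipschitz near $x^*$, and $g(x,\cdot)\to g(x^*,\cdot)$ uniformly as $x\to x^*$.

Let $y_k\to x^*$ and $t_k\downarrow0$, and let $v_k$ maximize $g(y_k+t_ku,\cdot)$. Then

$$\phi(y_k+t_ku)-\phi(y_k)\le t_k\ell_u(v_k)+o(t_k).$$

By (A1), every cluster point of $(v_k)$ lies in $X$. Conversely, $\phi(x^*+tu)-\phi(x^*)\ge t\ell_u(v)+o(t)$ for each $v\in X$. Hence $\phi^\circ(x^*;u)=\max_X\ell_u$, and $\partial\phi(x^*)$ is the weak\* closed convex hull of $F(X)$.

Apply Lemma 3.3 with $h_t=g(x^*+tu,\cdot)$. It shows that every $\ell_u$ is $\theta$-ascending on $X$. So (H) holds for $\Phi=(\ell_{u_1},\dots,\ell_{u_n})|_X$, for any $u_1,\dots,u_n\in E$.

Fix $v_0\in X$, and let $W$ be the span of $F(X)-F(v_0)$. If this set contains $n$ independent functionals, we can choose $u_1,\dots,u_n$ dual to them, and then $\dim\operatorname{co}\Phi(X)=n$. Lemma 3.5 therefore bounds $\dim W$.

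Take $n=\dim W$; the case $n=0$ is trivial. Evaluation at $u_1,\dots,u_n$ is an affine isomorphism from $F(v_0)+W$ onto $\mathbb R^n$. It carries $\operatorname{co}F(X)$ onto the compact set $P=\operatorname{co}\Phi(X)$. Consequently $\partial\phi(x^*)=\operatorname{co}F(X)$, and we may identify this set with $P$. Assertions (i) and (iii) follow from Lemmas 3.4 and 3.5, since $\binom{d+2}{2}-1=d(d+3)/2$.

To prove (ii), let $p_0\in P$. As long as $p_j\notin\Phi(X)$, choose $w_j\in X_{G(p_j)}$. By (F3) there is $p_{j+1}$ with

$$p_j\in[\Phi(w_j),p_{j+1}],\qquad G(p_{j+1})\subsetneq G(p_j).$$

By (i), the process stops with $p_j\in\Phi(X)$ for some $j\le d$. Then $p_0$ is a convex combination of $\Phi(w_0),\dots,\Phi(w_{j-1})$ and $p_j$.

To prove (iv), let $L$ be a Lipschitz constant of $\Phi$, and suppose that $p\in P\setminus\Phi(X)$. Let $\Phi(v)$ be a point of $\Phi(X)$ nearest to $p$. Put $a=p-\Phi(v)$ and $h=\langle a,\Phi\rangle$. Then $\max_Xh-h(v)\ge|a|^2>0$. The choice of $v$ gives

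$$h(w)-h(v)\le\tfrac12|\Phi(w)-\Phi(v)|^2\le\tfrac12L^2|w-v|^2\qquad(w\in X).$$

So (2.1) implies $\theta(\rho)|a|^2\le L^2\rho^2/2$ for all $\rho$, contrary to the hypothesis. □

**Proof of Theorem 3.1.** The function

$$\max\{f^L-f^L(x^*),\ f^U-f^U(x^*),\ \phi_1,\dots,\phi_m\}$$

vanishes at $x^*$, and it is nonnegative by Definition 2.4. Each $\phi_i$ is Lipschitz near $x^*$ by (A2). Theorem 2.1 gives nonnegative numbers $\lambda^L,\lambda^U,\lambda_i$ with sum one, and $\xi_i\in\partial\phi_i(x^*)$, such that

$$0\in\lambda^L\partial f^L(x^*)+\lambda^U\partial f^U(x^*)+\sum_{i\in I}\lambda_i\xi_i.$$

Expanding each $\xi_i$ by Theorem 3.2(ii) proves (3.1).

Suppose that the EMFCQ holds with direction $u$. If $\lambda^L=\lambda^U=0$, then pairing (3.1) with $u$ gives

$$0=\sum\lambda_{ij}\langle F_i(v_{ij}),u\rangle<0,$$

which is impossible. We may therefore divide by $\lambda^L+\lambda^U$. □

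The same proof uses just one scenario for each constraint to which Theorem 3.2(iv) applies.

**Corollary 3.6.** *Assume the hypotheses of Theorem 3.1 and the EMFCQ. Suppose that $f^L$, $f^U$ and all functions $g_i(\cdot,v)$ are convex. Then $x^*$ is a nondominated solution of the problem whose only constraints are $g_i(x,v_{ij})\le0$ $(i\in I,\ 0\le j\le d_i)$.*

**Proof.** By (3.1), $x^*$ minimizes the convex function $\lambda^Lf^L+\lambda^Uf^U+\sum\lambda_{ij}g_i(\cdot,v_{ij})$. Hence it minimizes $\lambda^Lf^L+\lambda^Uf^U$ under the retained constraints. Since $\lambda^L+\lambda^U=1$, it is nondominated. □

**Remark 3.7.** The number $d$ concerns only the worst-case set. Suppose that $V$ is a smooth manifold without boundary, that $g(x^*,\cdot)$ is smooth, and that its Hessian has nullity at most $k$ at every point of $X$. By the implicit function theorem, the first condition in (S) holds with $d=k$. So the other hypotheses give $k+1$ scenarios.

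## 4 Sharpness of the bounds and of the assumptions

In each example there is one constraint, $f^L=f^U$, and $x^*=0$ is optimal.

**Example 4.1 (both bounds are attained).** Let $d\ge1$, let $E$ be the space of symmetric matrices of order $d+1$, and let $V=S^d$. Put

$$g(x,v)=v^\top xv,\qquad f^L(x)=-\operatorname{tr}x.$$

By Examples 2.2 and 2.3, assumptions (A1)–(A3), (D) and (S) hold, with $\kappa=2$.

The set $\partial\phi(0)$ consists of the positive semidefinite matrices of trace one, so it has dimension $d(d+3)/2$. A nontrivial multiplier rule has the form $\lambda I=\sum_j\lambda_jv_jv_j^\top$. Taking traces gives $\lambda>0$, and taking ranks shows that $d+1$ scenarios are needed. The example also shows that the exponent $2$ in Theorem 3.2(iv) is sharp.

**Example 4.2 (continuity in $v$ cannot replace (A4)).** Walsh [19] proved the following. A map from a compact connected piecewise linear manifold of dimension at least three to a compact connected polyhedron is homotopic to an open surjection, provided that it is onto on fundamental groups. Thus there is an open continuous surjection $\pi:S^3\to S^N$ for every $N\ge2$.

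Take Example 4.1 with $d=N$, and replace the constraint by $\pi(v)^\top x\,\pi(v)\le0$ for $v\in S^3$. By compactness, for each $\rho>0$ there is $\rho'>0$ such that $\pi$ maps every ball of radius $\rho$ onto a set containing the ball of radius $\rho'$ about the image of its centre. So (A1)–(A3) hold. The uncertainty set is three-dimensional, but $N+1$ scenarios are needed.

**Example 4.3 (the roles of (A2) and (A3)).** Let $N\geq3$ and $E=\mathbb R^N$. Let $V$ be the union of the edges of the standard simplex, so that $V$ is semialgebraic of dimension one. Put

$$\mu(x)=\max_kx_k,\qquad \delta_k=\mu(x)-x_k,\qquad \varepsilon=1/N,\qquad f^L(x)=-\frac1N\sum_kx_k.$$

For $s\ge1$, define

$$g_s(x,v)=\langle x,v\rangle-\varepsilon\sum_{i<j}v_iv_j\min\{\delta_i,\delta_j\}^s.$$

Then $\max_Vg_s(x,\cdot)=\mu(x)$.

We claim that there is $c>0$ such that, whenever $\|x\|_\infty\le1/2$, a move of length at most $\rho$ lowers the gap $\Gamma=\mu(x)-g_s(x,v)$ by at least $c\rho^2\Gamma^s$.

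Write $v=(1-t)e_i+te_j$ with $\delta_i\le\delta_j\le1$. Put $\chi=\varepsilon\delta_i^s$ and $\tau=\rho/5$. Then

$$\Gamma(t)=(1-t)\delta_i+t\delta_j+\chi t(1-t)\le2\delta_j\le2.$$

Suppose first that some coordinate satisfies $v_l\ge1-\tau$. Choose $k$ with $\delta_k=0$, and move to $(1-2\tau)e_l+2\tau e_k$. This point is within $\rho$ of $v$, and its gap is

$$(1-2\tau)\delta_l\le(1-\tau)^2\delta_l\le(1-\tau)\Gamma.$$

Otherwise $\tau<t<1-\tau$. Since $|\Gamma'(t)|\ge\delta_j-\delta_i-\chi$, one of the moves to $t\pm\tau$ lowers the gap by

$$\chi\tau^2+\tau|\Gamma'(t)|\ \ge\ \tau^2\max\{\chi,\delta_j-\delta_i\}\ \ge\ \varepsilon\tau^2(\delta_j/2)^s\ \ge\ \varepsilon\tau^2(\Gamma/4)^s.$$

This proves the claim.

(a) Let $s>1$ and $g=g_s$. Then (A1), (A2) and (D) hold, with $F(v)=v$ and $d=1$. For $x$ near $0$, every local maximizer of $g(x,\cdot)$ is global. A multiplier rule must express a positive multiple of $(1,\dots,1)$ through points on edges, which takes at least $N/2$ scenarios. Thus the gap in (A3) cannot be raised to any power $s>1$.

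(b) Let $g=g_1+\varepsilon\mu$. The gaps are unchanged, so (A3) holds with $\theta(\rho)=c\rho^2$. On the edge $[e_i,e_j]$,

$$g(x,v)=\langle x,v\rangle+\varepsilon v_iv_j\max\{x_i,x_j\}+\varepsilon(1-v_iv_j)\mu(x).$$

So $g$ is semialgebraic, and it is convex and Lipschitz in $x$. Every element of $\partial_xg(0,v)$ has coordinate sum $1+\varepsilon$, and its coordinates outside $\{i,j\}$ are at most $\varepsilon$.

A multiplier rule requires a convex combination of such vectors whose coordinates all equal $(1+\varepsilon)/N>\varepsilon$. Every index must therefore lie on one of the chosen edges, and again at least $N/2$ scenarios are needed. Thus (A2) cannot be replaced by convexity or Clarke regularity in $x$.

We do not know whether the power law for $\theta$ can be removed from (S), or whether Theorem 3.2(iii) holds under (S) when $\kappa\ge3$.
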